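# Turnstile logistic regression in nearly optimal space and polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the memory needed for $(1+\varepsilon)$-approximate logistic regression in one pass over a turnstile data stream. For $\mu$-complex data in $d$ dimensions, we give an oblivious linear sketch with $\tilde O(\mu d/\varepsilon^2)$ rows from which a $(1+\varepsilon)$-approximate solution is computed in polynomial time. For polynomially bounded integer data, the sketch occupies $\tilde O(\mu d^2/\varepsilon^2)$ bits. We show that every one-pass turnstile algorithm needs $\Omega(\mu d^2/(\varepsilon^2\log(\mu/\varepsilon)))$ bits, provided that $\varepsilon$ is below a small constant and $\mu\ge C\sqrt{\log d}$.

The size of our sketch matches the best known off-line coresets, although our algorithm returns a solution rather than a coreset. It uses no leverage scores. Instead, it maintains a log-concave density over the parameters and repeatedly extracts perturbed rows in proportion to their loss at the mean of this density. The upper bound needs $\mu$-complexity only at the optimum, and it extends to the hinge loss and to quantile regression.

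## 1 Introduction

Large data sets are often assembled from many partial records. Features arrive from different sources, values are corrected later, and the full table is never stored in one place. The *turnstile* model describes this situation. A matrix $A\in\mathbb R^{n\times d}$ starts at zero and receives additive updates to its entries in arbitrary order. The standard tool in this model is an oblivious linear sketch $\Pi A$, whose cost is governed by the number of rows of $\Pi$.

We study logistic regression in this model. As in previous work, the labels are multiplied into the rows $a_i$, and the task is to minimize
$$f(Ax)=\sum_{i=1}^n\ell(a_ix),\qquad \ell(t)=\ln(1+e^t).$$
No small summary exists in the worst case. Munteanu et al. (2018) therefore introduced a measure of imbalance. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$.

**Definition 1.1.** A matrix $A$ is *$\mu$-complex* if $\|(Ax)_-\|_1\le\mu\|(Ax)_+\|_1$ for all $x\in\mathbb R^d$.

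With off-line access to the rows, a weighted sample of size $\tilde O(\mu d/\varepsilon^2)$ preserves the loss within $1\pm\varepsilon$ (Munteanu and Omlor, 2024b). Known turnstile algorithms are either less accurate or much larger. Minimizing a weighted logistic loss directly on a sketch gives a constant factor with $\tilde O(\mu d^{1+c})$ rows, but the known bound for a factor of $1+\varepsilon$ is $(\mu d\log(n)/\varepsilon)^{O(1/\varepsilon)}$ rows (Munteanu et al., 2023).

Munteanu and Omlor (2024a) obtained the first $(1+\varepsilon)$-approximation of polynomial size by extracting a leverage score sample from a sketch. A sample of size $k$ costs them $\tilde O(k\mu d^{5/2}/\varepsilon)$ rows. Even with the best off-line value of $k$, this would be $\tilde O(\mu^2d^{7/2}/\varepsilon^3)$. They left open how to reach a linear dependence on $d$.

The extra factor $\mu/\varepsilon$ has a different origin than the powers of $d$. Rows extracted from a sketch are perturbed. The effect of the perturbation is bounded in terms of $\|Ax\|_1$, whereas the loss can be $\mu$ times smaller. Better conditioning does not remove this factor.

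> **Question 1:** *How much memory does $(1+\varepsilon)$-approximate logistic regression require in a turnstile stream, and can this amount be attained in polynomial time?*

### 1.1 Our contributions

We answer Question 1 up to logarithmic factors, jointly in $\mu$, $d$ and $\varepsilon$.

1) We give a sketch with $\tilde O(\mu d/\varepsilon^2)$ rows and a polynomial time decoder that returns a $(1+\varepsilon)$-approximation on $\mu$-complex data (Theorem 3.1).

2) We prove that $\tilde\Omega(\mu d^2/\varepsilon^2)$ bits are necessary for small $\varepsilon$ and $\mu\ge C\sqrt{\log d}$, regardless of running time (Theorem 4.1). This matches the memory of our sketch.

3) The upper bound holds in a form that needs no assumption on $A$:
$$f(A\hat x)\le\inf_x\Big((1+\varepsilon)f(Ax)+\frac\varepsilon\mu\|Ax\|_1\Big).$$
Thus only the ratio $\|Ax\|_1/f(Ax)$ at a good solution matters. In contrast, one rare binary feature that occurs with a single label already violates Definition 1.1 for every finite $\mu$.

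4) The same algorithm handles the hinge loss and quantile regression (Corollary 3.2).

The small size has a price. Our update time is $\operatorname{poly}(\mu d\log(n)/\varepsilon)$, whereas the sampling sketch of Munteanu and Omlor (2024a) has logarithmic update time. Decoding takes time and workspace polynomial in $n,d,\mu,1/\varepsilon$, and our space bounds refer to the memory kept during the stream. We make no claim about practical performance.

### 1.2 Comparison to related work

Oblivious sketching for logistic regression began with Munteanu et al. (2021). The table summarizes the known turnstile bounds.

| Reference | Approximation | Rows |
|---|---|---|
| Munteanu et al. (2021) | $O(1)$ | $\tilde O(\mu^7d^5)$ |
| Munteanu et al. (2023) | $O(1)$ | $\tilde O(\mu d^{1+c})$, for a restricted range of $\mu$ |
| Munteanu et al. (2023) | $1+\varepsilon$ | $(\mu d\log(n)/\varepsilon)^{O(1/\varepsilon)}$ |
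| Munteanu and Omlor (2024a) | $1+\varepsilon$, coreset of size $k$ | $\tilde O(k\mu d^{5/2}/\varepsilon)$ |
| This work | $1+\varepsilon$ | $\tilde O(\mu d/\varepsilon^2)$ |

The previous lower bounds that we know treat $\mu$ and $\varepsilon$ separately and are at most linear in $d$. Dexter et al. (2024) show $\tilde\Omega(d/\varepsilon^2)$ and $\Omega(\mu d)$ bits for data structures that approximate the value of the loss. Our bound applies to algorithms that output just one good solution.

Our data structure combines the CountSketch (Charikar et al., 2004) with random rescaling (Andoni et al., 2011; Jowhari et al., 2011). Extracting rows under a norm chosen after the stream goes back to Sohler and Woodruff (2011) and Mahabadi et al. (2020). We take the rule for choosing among noisy copies of a row from Munteanu and Omlor (2024a), and observe that it is unbiased. Mahabadi et al. (2022) used independent sketches to supply importance samples to successive steps of stochastic gradient descent.

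Our decoder is a form of continuous exponential weights (Cover, 1991; Hazan et al., 2007). It can also be viewed as a soft version of the center of gravity method (Bertsimas and Vempala, 2004). The new part is a relative error analysis under loss-proportional sampling that tolerates perturbations of constant size.

## 2 Algorithms and technical overview

We first solve a piecewise linear problem. For $b\in\mathbb R^n$, write $\bar a_i=(a_i,b_i)$ and $\bar x=\binom x1$, and set
$$G(x)=\sum_i(\bar a_i\bar x)_+,\qquad L(x)=\sum_i|\bar a_i\bar x|.$$
Let $N=ndμ/\varepsilon$. We may assume that $\varepsilon$ is below a small absolute constant. The remaining parameters are fixed in Appendix A. The main one is $\rho=O(\mu\log N)$.

### 2.1 Idea 1: soft cuts through the mean of a log-concave density

Suppose for the moment that we can sample exact rows. Let $\pi$ be a log-concave density with mean $x_t$. Draw a row with probability $(\bar a_i\bar x_t)_+/G(x_t)$, and scale it to a vector $g$ with $g\bar x_t=1$. Then multiply $\pi(x)$ by $\exp(-\varepsilon(g\bar x)_+)$.

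The total mass shrinks by a factor $\exp(-\varepsilon+O(\varepsilon^2))$, *however large the variance of $g\bar x$ is*. For small variance this follows from a Taylor expansion. For large variance, log-concavity puts a constant fraction of the mass far on the positive side.

The logarithm of the density at an optimum $x^*$ drops in expectation by at most $\varepsilon G(x^*)/G(x_t)$. As long as $x_t$ is not nearly optimal, $x^*$ therefore gains $\Omega(\varepsilon^2)$ per round relative to the total mass. By a volume argument, this can last only $\tilde O(d/\varepsilon^2)$ rounds.

The number of rounds does not depend on $\mu$. It remains to implement one round with $\tilde O(\mu)$ rows, independently of $d$ and $\varepsilon$.

### 2.2 Idea 2: unbiased sampling from noisy buckets

With so few rows, a sampled value $u$ is known only up to constant additive noise. Thresholding it would distort the sampling probabilities by a constant factor. We instead accept values in the *window* $[1,2]$, because shifting a window does not change its length.

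Random rescaling gives the values a density proportional to $u^{-2}$. We cancel this factor by multiplying two further independent, unbiased estimates. We call one copy of the resulting data structure a *probe*.

**Algorithm 1: a probe.**

*Sketching stage.*

1. Create items $e=(i,c)\in[n]\times[\kappa]$. Draw independent scales with $\Pr[s_e=j]=\frac1{j(j+1)}$ for $j\in[S]$, and $s_e=0$ otherwise.
2. Maintain three groups of $k$ independent tables with $r$ buckets each. In every table, add $s_e\bar a_i$ to a uniformly random bucket with a uniformly random sign.

*Extraction stage, given $x\in\mathbb R^d$, a seminorm $\|\cdot\|$ on $\mathbb R^{d+1}$, and $\theta>0$.*

3. Divide all buckets by $\kappa\theta$.
4. For each item $e$ and each group, let $w_1,\dots,w_k$ be the buckets of $e$, multiplied by the signs of $e$. Select the $w_j$ that minimizes $\operatorname{median}_{j'}\|w_j-w_{j'}\|$, breaking ties by index. Call the three selected vectors $z_e,z'_e,z''_e$.
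5. For every $e$ with $z_e\bar x\in[1,2]$, output $g_e=(z'_e\bar x)\,z''_e$.

A query $(x,\|\cdot\|,\theta)$ is *admissible* if it is independent of the probe and satisfies
$$|v\bar x|\le\|v\|\ \text{ for all }v,\qquad \sum_i\|\bar a_i\|\le\rho\theta.$$

### 2.3 Idea 3: paying for the perturbations with leaky cuts

Even unbiased noise biases the positive part $(g\bar x^*)_+$. We therefore cut with the convex function
$$h_\lambda(u)=u+\lambda u_-,\qquad\lambda\in[0,1],$$
which interpolates between $u$ and $u_+$. Noise now causes a bias proportional to $\lambda$. On the other hand, a cut of large variance needs a large $\lambda$ to control the total mass. The next lemma shows that it then also earns an additional progress of $\lambda$.

**Lemma 2.1.** *There is an absolute constant $K_0$ with the following property. Let $u$ be a log-concave real random variable and $\sigma=(\mathbb Eu^2)^{1/2}$. Let $m\in[0,7]$ satisfy $|\mathbb Eu-m|\le\varepsilon\sigma$. If $\lambda=\min\{1,K_0\varepsilon\hat\sigma\}$ with $\hat\sigma\in[\sigma,2\sigma]$, then*
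$$\ln\mathbb E\exp(-\varepsilon h_\lambda(u))\le-\varepsilon(m+\lambda)+O(\varepsilon^2).$$

We use the second moments of the current density to define the seminorm of the probe. The selection rule then ensures that the noise changes $\lambda$ only by a constant factor. This matters because the noise at the unknown point $x^*$ is heavy-tailed. The third item below says that the additional progress pays for the bias.

**Theorem 2.2.** *A probe has $O(\mu\log^4N)$ rows. Fix an admissible query and let $\lambda(g)=\min\{1,K_0\varepsilon\|g\|\}$. With sums taken over the output vectors $g$, the following hold.*

1) *With high probability there are $O(G(x)/\theta+\log N)$ outputs, and each satisfies $g\bar x\in[0,7]$.*

2) *The sum $W=\sum g\bar x$ satisfies $|\mathbb EW-G(x)/\theta|\le O(\varepsilon)(1+G(x)/\theta)$ and $\mathbb EW^2=O((1+G(x)/\theta)^2)$.*

3) *For every fixed $x^*$ with $L(x^*)\le\rho\theta$,*
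$$\mathbb E\sum h_{\lambda(g)}(g\bar x^*)\le(1+\varepsilon)\frac{G(x^*)}\theta+\mathbb E\sum\lambda(g)+O(\varepsilon).$$

Apply the second item with $\|v\|=|v\bar x|$ and take a median of means. For a fixed $x$ with $L(x)\le\rho\theta$, it follows that $O(\zeta^{-2}\log N)$ probes give, with high probability, an estimate satisfying
$$|\hat G(x)-G(x)|\le(\zeta+O(\varepsilon))(G(x)+\theta).\tag{1}$$

To keep all queries admissible, we restrict the density to a region where $L$ is bounded. For this we use a rescaled Cauchy sketch $\Pi_0$ with $O(d)$ rows. It contracts no vector in the column space of $[A,b]$, and it dilates a fixed vector by at most $\Lambda=O(\log 2d)$; see Lemma B.3.

**Algorithm 2: decoding by soft cuts.**

1. Compute $x_0$ minimizing $\|\Pi_0(Ax+b)\|_1$, and let $\Gamma$ be the minimum. If $\Gamma=0$ or $\Pi_0A=0$, return $x_0$. Otherwise set $\theta_0=\Gamma/(\Lambda\mu)$ and record the candidate $(x_0,\theta_0)$.
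2. For each $\theta=2^j\theta_0\le2\Gamma/\varepsilon$ with $j\ge0$, let
$$K=\{x\in\operatorname{rowspace}(\Pi_0A):\|\Pi_0(Ax+b)\|_1\le2\Lambda\mu\theta\}.$$
 For $t=1,\dots,T$, using probes reserved for round $t$:
   - Let $\pi_t\propto\exp(-\eta\sum_{t'<t}H_{t'})$ on $K$, and draw $\operatorname{poly}(N)$ samples from it.
   - Let $x_t$ be their mean, and let $\|v\|_t^2$ be twice the sample average of $(v\bar x)^2$. Record the candidate $(x_t,\theta)$.
   - Estimate $G(x_t)$ by (1) with $\zeta=1/4$, and set $\theta_t=\max\{\theta,2(\hat G(x_t)+\theta)\}$.
   - Query one more probe with $(x_t,\|\cdot\|_t,\theta_t)$, and set $H_t(x)=\sum h_{\lambda(g)}(g\bar x)$.
3. Using one further set of probes, estimate all candidates $(x,\theta)$ by (1) with $\zeta=\varepsilon$. Let $\varepsilon_1=O(\varepsilon)$ be the resulting accuracy. Return the candidate that minimizes $\hat G(x)+\varepsilon_1\theta$.

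The runs for different $\theta$ share the same probes.

**Theorem 2.3.** *Let $\mu\ge1$ and $\varepsilon\in(0,1/2)$. There is an oblivious sketch with $O(\mu d\varepsilon^{-2}\log^7N)$ rows such that, for all rational $A$ and $b$, Algorithm 2 returns with probability at least $0.9$ a vector $\hat x$ with*
$$G(\hat x)\le\min_x\Big((1+\varepsilon)G(x)+\frac\varepsilon\mu L(x)\Big).$$
*Its running time is polynomial in $N$ and the bit length of the entries.*

### 2.4 Bounded precision and bounded randomness

The sketching matrices have small integer entries, up to a common scaling. Their random bits can be produced by the generator of Nisan (1992). Some care is needed because the extraction stage reads these bits a second time.

**Proposition 2.4.** *Suppose that the entries of $A$ and $b$ are integers of magnitude at most $M$ throughout the stream. Then Theorem 2.3 can be implemented in one pass with $\mu d^2\varepsilon^{-2}\operatorname{polylog}(NM)$ bits, including all random seeds, and with update time $\operatorname{poly}(\mu d\log(NM)/\varepsilon)$.*

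## 3 Applications

The logistic loss is an average of shifted ReLU functions: $\ell(y)=\mathbb E(y+\tau)_+$, where $\tau$ has the standard logistic distribution. Replicating each row with finitely many shifts thus reduces logistic regression to Theorem 2.3.

**Theorem 3.1.** *Let $\mu\ge1$ and $\varepsilon\in(0,1/2)$. There is an oblivious sketch with $O(\mu d\varepsilon^{-2}\log^7N)$ rows and a polynomial time decoder that, for every rational $A$, returns with probability at least $0.9$ a vector $\hat x$ with*
$$f(A\hat x)\le\inf_x\Big((1+\varepsilon)f(Ax)+\frac\varepsilon\mu\|Ax\|_1\Big).$$
*If $A$ is $\mu$-complex, then $f(A\hat x)\le(1+3\varepsilon)\inf_xf(Ax)$. For integer streams, the bounds of Proposition 2.4 apply.*

**Corollary 3.2.** *Theorem 3.1 also holds for the hinge loss $\sum_i(1+a_ix)_+$. For quantile regression at a rational level $q\in(0,1)$, a $(1+\varepsilon)$-approximation can be decoded in polynomial time from $\tilde O(d/(\varepsilon^2\min\{q,1-q\}))$ rows, with probability at least $0.9$.*

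## 4 A matching lower bound

Consider a stream that begins with about $\mu d/\varepsilon^2$ rows of random signs. A final column then makes a random $\Theta(1/\mu)$ fraction of them misclassified and gives all others a comfortable margin. A good solution must correlate with the sum of the misclassified rows. The algorithm learns too late which rows these are, so it must retain a constant fraction of the information in all of them.

**Theorem 4.1.** *There are constants $\varepsilon_0,C>0$ such that the following holds for all $d\ge2$, $\varepsilon\le\varepsilon_0$ and $\mu\ge C\sqrt{\log d}$. Suppose that a one-pass turnstile algorithm returns a $(1+\varepsilon)$-approximate logistic regression solution with probability at least $2/3$ on every $\mu$-complex integer matrix with $d$ columns. Then it uses*
$$\Omega\left(\frac{\mu d^2}{\varepsilon^2\log(\mu/\varepsilon)}\right)$$
*bits. This holds even if the number of rows and the entries are bounded by $\operatorname{poly}(\mu d/\varepsilon)$ and each entry is updated at most once.*

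## 5 Conclusion

In the parameter range of Theorem 4.1, one-pass turnstile logistic regression requires $\tilde\Theta(\mu d^2/\varepsilon^2)$ bits, and this amount suffices for polynomial time decoding. The bound has a simple reading. Optimization needs $\tilde O(d/\varepsilon^2)$ samples drawn in proportion to the current loss, and each sample costs $\tilde O(\mu)$ rows of length $d$. We leave open whether the same space is attainable with polylogarithmic update time, and whether log-concave sampling can be replaced by a fast first-order method.

## A Preliminaries

With $c_1$ from Fact B.1 and $\Lambda$ from Lemma B.3, we set
$$\rho=4\Lambda\mu/c_1,\qquad\kappa=\lceil\rho/\varepsilon\rceil,\qquad S=\lceil3n\kappa/\varepsilon\rceil.$$
We choose an odd $k=\Theta(\log N)$, then $r=\Theta(\rho\log^2N)$ and an integer $J=\Theta(\log N)$, all with sufficiently large constants. Finally,
$$\eta=\varepsilon/J,\qquad T=\lceil d\varepsilon^{-2}\log^2N\rceil.$$

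*With high probability* means with probability $1-N^{-c}$, where $c$ can be made as large as needed by increasing these constants and the numbers of samples.

If $L(x)\le\rho\theta$, every rescaled bucket $w$ satisfies $|w\bar x|\le S\rho$ deterministically. All sums over outputs that we consider are therefore at most $n\kappa(S\rho)^2=N^{O(1)}$ in absolute value, with an exponent independent of $c$. Hence the failure of a high probability event changes their first and second moments by $O(\varepsilon)$. We call such changes *negligible*.

## B Tools for the analysis

**Fact B.1** (consequence of Borell, 1974). *Affine images of log-concave distributions are log-concave. There are absolute constants $c_1\in(0,1]$ and $C_1$ such that every log-concave real variable $u$ with $\sigma=(\mathbb Eu^2)^{1/2}$ satisfies*
$$\mathbb E|u|\ge c_1\sigma,\qquad\mathbb E\big[u^2e^{\beta|u|}\big]\le C_1\sigma^2\quad\text{whenever }0\le\beta\sigma\le c_1.$$

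**Fact B.2** (Lovász and Vempala, 2006). *Let $K$ be a full-dimensional bounded rational polytope with a polynomial time separation oracle. Let $V$ be a convex function, computable in polynomial time, with $|V|\le N^{O(1)}$ on $K$. Then one can sample from the density proportional to $e^{-V}$ on $K$, up to total variation $N^{-c}$, in time polynomial in $N$ and the encoding length.*

We apply this within the row space of $\Pi_0A$. Let $\sigma_t(v)^2=\mathbb E_{\pi_t}(v\bar x)^2$. In a basis where the second moment matrix of $\bar x$ is the identity, the fourth moments are $O(1)$ by Fact B.1. Chebyshev's inequality therefore shows that $\operatorname{poly}(N)$ samples give, with high probability and for all $v$,
$$\sigma_t(v)\le\|v\|_t\le2\sigma_t(v),\qquad|v\bar x_t-\mathbb E_{\pi_t}v\bar x|\le\varepsilon\sigma_t(v).\tag{2}$$
The properties $x_t\in K$ and $|v\bar x_t|\le\|v\|_t$ always hold.

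The following one-sided embedding is standard (Indyk, 2006; Sohler and Woodruff, 2011).

**Lemma B.3.** *Let $\Pi_0$ be $8/m_0$ times an $m_0\times n$ matrix of independent Cauchy variables rounded to integers, where $m_0=O(d)$ is large enough. Fix a subspace $E$ of dimension at most $d+1$ and a vector $y^*$. With probability at least $0.98$,*
$$\|\Pi_0y\|_1\ge\|y\|_1\ \text{ for all }y\in E,\qquad\|\Pi_0y^*\|_1\le\Lambda\|y^*\|_1,$$
*where $1\le\Lambda=O(\log2d)$.*

*Proof.* An unrounded Cauchy row $c$ satisfies $|cy|\ge\|y\|_1$ with probability $1/2$ for $y\ne0$. These events, indexed by $y\in E$, form a class of VC dimension $O(d)$. By uniform convergence, with probability $0.99$ each of them occurs for at least $m_0/4$ rows. Rounding changes $cy$ by at most $\|y\|_1/2$, which gives the first claim. The second follows because a sum of $m_0$ absolute Cauchy variables is $O(m_0\log m_0)$ with probability $0.99$, by truncation and Markov's inequality. ∎

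*Proof of Lemma 2.1.* Set $K_0=8(C_1+1)/c_1$ and $\sigma_0=28/c_1$. We may assume $\varepsilon\le c_1/4$.

First suppose that $\lambda<1$. Then $\varepsilon\sigma\le\lambda/K_0\le c_1$. Using $e^{-a}\le1-a+a^2e^{|a|}$, $|h_\lambda(u)|\le|u|$ and Fact B.1, we get
$$\mathbb Ee^{-\varepsilon h_\lambda(u)}\le1-\varepsilon m+\varepsilon^2\sigma-\varepsilon\lambda\,\mathbb Eu_-+C_1\varepsilon^2\sigma^2.\tag{3}$$
If $\sigma\le\sigma_0$, then $\lambda=O(\varepsilon)$ and (3) proves the claim. If $\sigma>\sigma_0$, then
$$\mathbb Eu_-=\tfrac12(\mathbb E|u|-\mathbb Eu)\ge\tfrac12(c_1\sigma-7-\varepsilon\sigma)\ge c_1\sigma/4.$$
The two positive error terms in (3) sum to at most $(C_1+1)\varepsilon^2\sigma^2\le c_1\varepsilon\lambda\sigma/8$. So (3) is at most $1-\varepsilon m-c_1\varepsilon\lambda\sigma/8\le1-\varepsilon(m+\lambda)$.

Now suppose that $\lambda=1$. Then $h_\lambda(u)=u_+$ and $\varepsilon\sigma\ge1/(2K_0)$. Since $\mathbb Eu\ge-\varepsilon\sigma$, we have $\mathbb Eu_+\ge c_1\sigma/4$. The Paley–Zygmund inequality gives $\Pr[u\ge c_1\sigma/8]\ge c_1^2/64$. Thus $\mathbb Ee^{-\varepsilon u_+}\le1-c'$ for an absolute constant $c'>0$. For small $\varepsilon$ this is at most $1-8\varepsilon\le1-\varepsilon(m+1)$. ∎

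## C Analysis of Algorithm 1

Fix an admissible query. For an item $e$ of row $i$, write
$$y_i=\bar a_i\bar x,\qquad\delta_i=\frac{y_i}{\kappa\theta},\qquad v_e=\frac{s_e\bar a_i}{\kappa\theta},\qquad u_e=v_e\bar x=s_e\delta_i.$$
Admissibility gives $|\delta_i|\le\rho/\kappa\le\varepsilon$. Also, $\mathbb Es_e\le\ln(S+1)$.

We call a row with $y_i>0$ *tiny* if $\delta_iS<9/4$, and *regular* otherwise. By the choice of $S$, the tiny rows contribute at most $\varepsilon$ to $G(x)/\theta$.

**Lemma C.1.** *For each item $e$ and each group, the error $\nu$ of the selected vector with respect to $v_e$ has the following properties.*

1) *It is independent of $s_e$. Given all scales, it is symmetric about zero and independent of the other two groups.*

2) *If $L(x^*)\le\rho\theta$, then $\mathbb E|\nu\bar x^*|\le10^{-3}$.*

3) *With high probability, $\|\nu\|\le1/4$ for all items and groups simultaneously.*

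*Proof.* Write $w_j=v_e+\nu_j$. The vectors $\nu_j$ do not involve $s_e$, and the selected index depends only on the distances $\|\nu_j-\nu_{j'}\|$. Flipping all $k$ signs of $e$ in the group negates every $\nu_j$ and preserves the selected index. This proves the first claim.

For the second claim, each other item collides with $e$ in a given table with probability $1/r$. Hence
$$\mathbb E|\nu\bar x^*|\le\sum_j\mathbb E|\nu_j\bar x^*|\le\frac{k\rho\ln(S+1)}r\le10^{-3}.$$

For the third claim, let $Y=\sum_e\min\{1,\|v_e\|\}$. Its summands are independent and $\mathbb EY\le\rho\ln(S+1)$. By a Chernoff bound, $Y\le r/120$ with high probability. Condition on such scales. Markov's inequality gives $\Pr[\|\nu_j\|>1/12]\le12Y/r\le1/10$, independently over $j$.

With high probability, therefore, for every item and group more than half of the $w_j$ lie within $1/12$ of $v_e$. Each of these has median distance at most $1/6$, so the selected vector does too. It is then within $1/6$ of one of them, and within $1/4$ of $v_e$. ∎

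Let $\mathcal E$ be the event in the third claim. Let $I_e$ indicate that $e$ is output, and put $\omega_e=z'_e\bar x$. On $\mathcal E$,
$$u_e\in[\tfrac54,\tfrac74]\ \Longrightarrow\ I_e=1\ \Longrightarrow\ u_e\in[\tfrac34,\tfrac94]\ \text{ and }\ \omega_e,\ z''_e\bar x\in[\tfrac12,\tfrac52].\tag{4}$$

**Lemma C.2.** *For an item $e$ of a row with $y_i>0$, let $\alpha_i=\mathbb E[I_eu_es_e]$. Then $0\le\alpha_i\le1+\varepsilon$. If the row is regular, then $\alpha_i\ge1-4\varepsilon$.*

*Proof.* The error $\xi=(z_e-v_e)\bar x$ is independent of $s_e$, so
$$\alpha_i=\mathbb E_\xi\ \delta_i\sum_{j=1}^S\frac j{j+1}\,\mathbf 1\{j\delta_i+\xi\in[1,2]\}.$$
For every $\xi$, at most $1/\delta_i+1$ terms are nonzero. If the row is regular and $|\xi|\le1/4$, at least $1/\delta_i-1$ terms are nonzero, and all of them have $j\ge3/(4\delta_i)$. The expression inside the expectation is then at least $1-3\delta_i$. The condition on $\xi$ holds with high probability. ∎

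*Proof of Theorem 2.2.* The number of rows is $3kr=O(\mu\log^4N)$.

**Item 1.** On $\mathcal E$, the number of outputs is at most $|\{e:u_e\ge3/4\}|$. This is a sum of independent indicators. Since $\Pr[s_e\ge a]\le1/a$, a row with $y_i>0$ contributes
$$\kappa\Pr[u_e\ge\tfrac34]\le\frac{4y_i}{3\theta}\tag{5}$$
to its expectation, and the other rows contribute nothing. A Chernoff bound and (4) prove the claim.

**Item 2.** By Lemma C.1, $\mathbb E[I_e\,g_e\bar x]=\mathbb E[I_eu_e^2]$. Rows with $y_i\le0$ are never output on $\mathcal E$. Up to a negligible error, we thus have $\mathbb EW=\sum_{y_i>0}\alpha_iy_i/\theta$. Lemma C.2 and the bound on tiny rows give the first moment. The second moment follows from (5) and from $0\le W\le7|\{e:u_e\ge3/4\}|$ on $\mathcal E$.

**Item 3.** For $y_i>0$, define the deterministic number
$$\lambda_i=\min\{1,K_0\varepsilon\|\bar a_i\|/y_i\},$$
and let $B=\sum_{y_i>0}\lambda_iy_i/\theta$. On $\mathcal E$, an output item has $\|v_e\|=u_e\|\bar a_i\|/y_i\ge3/4$. Hence $\|z''_e\|\in[\frac23,\frac43]\|v_e\|$, and (4) gives
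$$\lambda_i/4\le\lambda(g_e)\le8\lambda_i.\tag{6}$$

Write $g_e\bar x^*=p_e+q_e$, where $p_e=\omega_ev_e\bar x^*$ and $q_e=\omega_e(z''_e-v_e)\bar x^*$. For all $\lambda\in[0,1]$,
$$h_\lambda(p_e+q_e)\le(p_e)_++q_e+\lambda|q_e|.$$
We sum over the outputs and bound the three terms in expectation, omitting negligible errors.

On $\mathcal E$, outputs have $\omega_e>0$ and $y_i>0$. Moreover, $\omega_e$ has mean $u_e$ given the scales and the first group. So the first term is
$$\sum_{y_i>0}\alpha_i\frac{(\bar a_i\bar x^*)_+}\theta\le(1+\varepsilon)\frac{G(x^*)}\theta.$$

The second term is zero, since $z''_e-v_e$ is symmetric given the scales and the first two groups.

For the third term, (4) and (6) show that on $\mathcal E$,
$$I_e\lambda(g_e)|q_e|\le20\lambda_i\,\mathbf 1\{u_e\ge\tfrac34\}\,|(z''_e-v_e)\bar x^*|.$$
The last two factors are independent. By (5) and Lemma C.1, the third term is at most $20\cdot\frac43\cdot10^{-3}B\le B/20$.

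Finally, a regular row satisfies
$$\kappa\Pr\big[u_e\in[\tfrac54,\tfrac74]\big]\ge\kappa\delta_i\Big(\frac1{5/4+\delta_i}-\frac47\Big)\ge\frac{y_i}{5\theta}.$$
By (4), (6) and the bound on tiny rows, $\mathbb E\sum\lambda(g)\ge B/20-O(\varepsilon)$. This covers the third term. ∎

## D Analysis of Algorithm 2

*Proof of Theorem 2.3.* We prove the guarantee with $O(\varepsilon)$ in place of $\varepsilon$, which suffices after rescaling. Let $x^*$ minimize the right-hand side, and put
$$\theta^*=\max\{G(x^*),L(x^*)/\mu\}.$$
Condition on Lemma B.3 for the column space of $[A,b]$ and $y^*=Ax^*+b$. Then $\Pi_0A$ and $A$ have the same kernel, so we may assume that $x^*$ lies in their row space. If the algorithm stops in step 1, then $G(x_0)=0$ or $A=0$, and $x_0$ is optimal.

Otherwise $\Gamma\le\Lambda L(x^*)$ gives $\theta_0\le\theta^*$. Every set $K$ is bounded, contains the projection of $x_0$ onto the row space in its relative interior, and satisfies $L\le2\Lambda\mu\theta$.

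We show that some candidate $(x,\theta)$ has
$$G(x)\le G(x^*)+O(\varepsilon)\theta^*,\qquad\theta\le2\theta^*.\tag{7}$$
If $\theta^*>\Gamma/\varepsilon$, then $(x_0,\theta_0)$ qualifies, because $G(x_0)\le\Gamma$. Otherwise consider a run with $\theta\in[\theta^*,2\theta^*]$. Its set $K$ contains $x^*$. Let $x^\circ$ minimize $G$ on $K$, so that $G(x^\circ)\le G(x^*)\le\theta$. This point is independent of all probes.

**The potential.** Define
$$Z_t=\frac1{\operatorname{vol}K}\int_K\exp\Big(-\eta\sum_{t'<t}H_{t'}(x)\Big)dx,\qquad D_t=-\frac1\eta\ln\frac{Z_{t+1}}{Z_t}-H_t(x^\circ).$$
The function $\eta\sum_{t\le T}H_t$ is convex and bounded by $N^{O(1)}$ in absolute value on $K$. For a suitable $\gamma=N^{-O(1)}$, it exceeds its value at $x^\circ$ by at most $1$ on the set $(1-\gamma)x^\circ+\gamma K$. This set has relative volume at least $\gamma^d$. Therefore, deterministically,
$$\sum_{t\le T}D_t\le\frac{1+d\ln(1/\gamma)}\eta=O(\varepsilon T).\tag{8}$$

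**One round.** Condition on all earlier rounds. With high probability, (2) holds and the estimate of $G(x_t)$ has error at most $(G(x_t)+\theta)/2$. Condition on these outcomes as well. Then
$$G(x_t)+\theta\le\theta_t\le3(G(x_t)+\theta).$$
The query is admissible, because Fact B.1 gives
$$\sum_i\|\bar a_i\|_t\le\frac2{c_1}\mathbb E_{\pi_t}L(x)\le\frac{4\Lambda\mu\theta}{c_1}\le\rho\theta_t.$$

By Theorem 2.2, with high probability there are at most $J$ outputs, each with $g\bar x_t\in[0,7]$. Since $\eta J=\varepsilon$, Hölder's inequality and Lemma 2.1 yield
$$\ln\frac{Z_{t+1}}{Z_t}\le\frac1J\sum_g\ln\mathbb E_{\pi_t}e^{-\varepsilon h_{\lambda(g)}(g\bar x)}\le-\eta\sum_g\big(g\bar x_t+\lambda(g)-O(\varepsilon)\big).$$
The expected number of outputs is $O(1)$ by (5). We take expectations and apply items 2 and 3 of Theorem 2.2, with $x^\circ$ as the comparison point. The terms $\mathbb E\sum\lambda(g)$ cancel, and we obtain
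$$\mathbb ED_t\ge\frac{G(x_t)-G(x^\circ)}{\theta_t}-O(\varepsilon)\ge\frac{G(x_t)-G(x^\circ)}{3(G(x_t)+\theta)}-O(\varepsilon).$$
All failure events are negligible here, since $|D_t|\le N^{O(1)}$.

**Combining the rounds.** Together with (8), this gives
$$\mathbb E\,\frac1T\sum_{t\le T}\frac{G(x_t)-G(x^\circ)}{G(x_t)+\theta}=O(\varepsilon).$$
The summands are nonnegative. By Markov's inequality, one of them is $O(\varepsilon)$ with probability $0.98$. Since $G(x^\circ)\le\theta$, the corresponding candidate satisfies (7).

The probes of step 3 are independent of the candidates, so (1) holds for all candidates with high probability. Comparing the output with a candidate $(x,\theta)$ from (7), we get
$$(1-\varepsilon_1)G(\hat x)\le(1+\varepsilon_1)G(x)+2\varepsilon_1\theta.$$
Hence $G(\hat x)\le G(x^*)+O(\varepsilon)\theta^*$. The total failure probability is below $0.05$.

**Resources.** We use $O((T+\varepsilon^{-2})\log N)$ probes and $O(d)$ further rows, for a total of $O(\mu d\varepsilon^{-2}\log^7N)$. The decoder solves a linear program, enumerates polynomially many items, and applies Fact B.2 polynomially often. ∎

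## E Streaming implementation and applications

*Proof of Proposition 2.4.* Each counter takes $O(\log(NM))$ bits. All scales, hash values and rounded Cauchy variables can be generated from $O(\log N)$ random bits each, with magnitude $N^{O(1)}$ and total variation error $N^{-c}$ overall.

Nisan's generator produces $R$ bits from a seed of length $O(s\log R)$, for $s\ge\log R$. It fools read-once branching programs of width $2^s$ with error $2^{-s}$, and each output bit is computable in time $\operatorname{poly}(s)$. We give each probe its own seed.

Fix the final matrix and an admissible query. Describe the outcome of a probe by its tables and by the selected buckets and signs of its outputs. Replace the output list by a failure symbol if it exceeds the bound $O(\rho+\log N)$ from Theorem 2.2. An outcome then has $s_0=\mu d\operatorname{polylog}(NM)$ bits.

For any fixed outcome, a read-once program of width $2^{O(s_0)}$ can test whether the random bits produce it. The program goes through the items in order and accumulates the tables. At the same time, it performs the extraction for each item on the *prescribed* tables. By linearity, the order of the actual stream is irrelevant.

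Choose $s$ as a large multiple of $s_0$ and sum the errors over all $2^{s_0}$ outcomes. The distribution of the outcome changes by at most $N^{-c}$ in total variation. We replace the probes one at a time, which is valid because each query is independent of the probe that answers it. This argument applies to the single run used in Appendix D, and separately to each candidate in step 3. The same reasoning handles $\Pi_0[A,b]$ with a seed of $d^2\operatorname{polylog}(NM)$ bits.

There are $\tilde O(d/\varepsilon^2)$ probes, which gives the space bound. An update requires $3k\kappa$ counter operations per probe and $O(d)$ for $\Pi_0$, which gives the time bound. ∎

*Proof of Theorem 3.1.* The functions $\ell(y)$ and $\mathbb E(y+\tau)_+$ have the same derivative and both vanish at $-\infty$, so they coincide.

Let $\tau_1,\dots,\tau_Q$ be the logistic quantiles at the levels $(j-\frac12)/Q$, rounded to multiples of $1/Q$. The uniform distribution on these points has Wasserstein distance $O(\log(Q)/Q)$ from the logistic distribution. For some $Q=O((\mu/\varepsilon)^2)$, it follows that for all $y$,
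$$\Big|\ell(y)-\frac1Q\sum_j(y+\tau_j)_+\Big|\le\frac\varepsilon\mu,\qquad\frac1Q\sum_j|\tau_j|\le2.$$

Apply Theorem 2.3 to the $nQ$ rows $(a_i,\tau_j)$. The offsets are known and replication is linear, so this defines an oblivious sketch of $A$. Multiplying by $Q$ preserves integrality. We have
$$|G(x)/Q-f(Ax)|\le\varepsilon n/\mu,\qquad L(x)/Q\le\|Ax\|_1+2n.$$
Thus, for all $x$,
$$f(A\hat x)\le(1+\varepsilon)f(Ax)+\frac\varepsilon\mu\|Ax\|_1+O(\varepsilon n/\mu).$$
Since $\ell$ is $1$-Lipschitz, $n\ln2\le f(Ax)+\|Ax\|_1$. This absorbs the last term after rescaling $\varepsilon$. For $\mu$-complex data, $\|Ax\|_1\le(1+\mu)\|(Ax)_+\|_1\le2\mu f(Ax)$, which gives the second claim. ∎

*Proof of Corollary 3.2.* For the hinge loss, take $b_i=1$. Then $L(x)\le\|Ax\|_1+n$, $n\le G(x)+\|Ax\|_1$, and $G(x)\ge\|(Ax)_+\|_1$, so the same argument applies.

The quantile loss of a residual $y$ is $qy_++(1-q)y_-$. Use the rows $q\bar a_i$ and $-(1-q)\bar a_i$. For these rows, $L\le G/\min\{q,1-q\}$, so Theorem 2.3 applies with $\mu=1/\min\{q,1-q\}$. ∎

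## F Proof of the lower bound

*Proof of Theorem 4.1.* We use $d+1$ columns with $d\ge1$, which changes only constants. The notation is local to this proof. Put $c_0=1/3200$ and
$$D=\min\big\{d,\lceil4\sqrt{d\ln(\mu/\varepsilon)}\rceil\big\},\qquad k=\Big\lfloor\Big(\frac{c_0d}{\varepsilon D}\Big)^2\Big\rfloor,\qquad m=k\lfloor\mu/4\rfloor,$$
$$P=\big\lceil\sqrt{2k\ln(10^5d)}\big\rceil,\qquad M=\lceil(m+d)/\varepsilon\rceil,\qquad n_0=8MkD.$$
For small $\varepsilon_0$, the ratio $\zeta=d/(D\sqrt k)$ lies in $[\varepsilon/c_0,2\varepsilon/c_0]$ and is as small as we need.

**The instance.** Alice holds a uniform matrix $U\in\{\pm1\}^{m\times d}$ with rows $u_i$. Split $[m]$ into $k$ equal blocks. Bob holds a set $I$ with one uniform index from each block, chosen independently. Let $\sigma_i=1$ for $i\in I$ and $\sigma_i=-1$ otherwise. The matrix $A$ consists of:

- $n_0$ copies of the row $(-1,0)$, and one row $M(kD,0)$;
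- the rows $M(\sigma_iD,u_i)$ and $M(-D,-u_i)$ for $i\in[m]$;
- the rows $MP(-1,e_j)$ and $MP(-1,-e_j)$ for $j\in[d]$.

Alice streams the last $d$ columns and sends the memory state, of $B$ bits, to Bob. He streams the first column and obtains a solution $(\hat t,\hat x)$.

The last $d$ columns each sum to zero, and the first has a negative sum of magnitude at most $M(8kD+2mD+2dP)$. For a vector $(t,x)$ with $t\le0$, the negative mass is therefore at most the positive mass. For $t>0$, the positive mass is at least $MkDt$. The ratio of negative to positive mass is then at most
$$9+\frac{2m}k+\frac{2dP}{kD}\le9+\frac\mu2+O(\sqrt{\log2d})\le\mu.$$
So every instance is $\mu$-complex.

Let $M\Phi(t,x)$ be the sum of the positive parts over all rows except the first $n_0$. Since $0\le\ell(y)-y_+\le\ln2$,
$$0\le\frac{f(A(t,x))}{n_0}-\ell(-t)-\frac{\Phi(t,x)}{8kD}\le\varepsilon.\tag{9}$$

**A good solution.** Let $w=\sum_{i\in I}u_i$ and $s=\operatorname{sign}(w)^\top$. Then
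$$\Phi(1,-s)\le2kD-\|w\|_1+\Xi,\qquad\text{where }\ \Xi=2\sum_i(|u_is|-D)_+.$$
If $D=d$, then $\Xi=0$. Otherwise, given $I$, each $u_is$ is a sum of $d$ independent variables in $[-1,1]$, with total mean between $0$ and $d/\sqrt k\le D/2$. Hoeffding's inequality gives $\Pr[|u_is|>a]\le2e^{-a^2/(8d)}$ for $a\ge D$. Integrating,
$$\mathbb E\Xi\le16m\,\frac dD\Big(\frac\varepsilon\mu\Big)^2\le0.01\,d\sqrt k.$$
Khintchine's inequality gives $\mathbb E\|w\|_1\ge d\sqrt{k/2}$, and we also have $\mathbb E\|w\|_1^2\le d^2k$.

Call the input *typical* if $\|w\|_\infty\le P$ and both $\|w\|_1$ and $\Xi$ are at most $kD/2$. Since $d\sqrt k=\zeta kD$, the inequalities of Hoeffding and Markov show that the input is typical with probability at least $1-10^{-4}$.

**Every good solution correlates with $w$.** Let $\psi(q)=\inf_{t>0}(\ell(-t)+qt)$. This function is nondecreasing and equals the binary entropy, in nats, on $[0,1/2]$. Its slope is at least $1/2$ on $[0,3/8]$.

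For a typical input,
$$q^*=\frac{2kD-\|w\|_1+\Xi}{8kD}\in\Big[\frac3{16},\frac5{16}\Big].$$
By (9) and the homogeneity of $\Phi$, a successful output has normalized loss at most
$$(1+\varepsilon)(\psi(q^*)+\varepsilon)\le\psi(q^*)+2\varepsilon<\ln2.$$
Hence $\hat t>0$, and the bound on the slope yields
$$\Phi(1,\hat x/\hat t)\le8kD(q^*+4\varepsilon).$$

Bob forms $v$ by clipping the coordinates of $-\hat x/\hat t$ to $[-1,1]$. He sets $v=0$ if $\hat t\le0$. Since $\|w\|_\infty\le P$,
$$\Phi(1,\hat x/\hat t)\ge2kD+w\hat x/\hat t+P\sum_j(|\hat x_j|/\hat t-1)_+\ge2kD-wv.$$
Using $32\varepsilon kD\le0.01\,d\sqrt k$, we conclude that success on a typical input implies
$$wv\ge\|w\|_1-\Xi-0.01\,d\sqrt k.$$

In all cases $wv\ge-\|w\|_1$, and each input leads to success with probability at least $2/3$. We bound the contribution of atypical inputs by the Cauchy–Schwarz inequality and obtain
$$\mathbb E\,wv\ge\Big(\frac1{3\sqrt2}-\frac43\cdot0.01-0.02\Big)d\sqrt k\ge\frac{d\sqrt k}5.\tag{10}$$

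**Correlation requires memory.** Let $X$, with rows $X_i$, be the conditional expectation of $U$ given Alice's message and all random bits of the algorithm. By Pinsker's inequality, the information about $U_{ij}$ is at least $\mathbb EX_{ij}^2/2$ nats. The entries of $U$ are independent, so $\mathbb E\|X\|_F^2\le2B$. Jensen's inequality gives $\mathbb E\|\sum_iX_i\|_2^2\le md$.

The set $I$ is independent of $U$, the message and the random bits. The vector $v$ is a function of $I$, the message and the random bits. Therefore
$$\mathbb E\,wv=\mathbb E\sum_{i\in I}X_iv\le\sqrt d\,\Big(\mathbb E\Big\|\sum_{i\in I}X_i\Big\|_2^2\Big)^{1/2}.$$
Splitting the second moment over $I$ into variance and squared mean gives
$$\mathbb E\Big\|\sum_{i\in I}X_i\Big\|_2^2\le\frac km\,2B+\frac{k^2}{m^2}\,md.$$
Together with (10), this shows that $2B/(md)+k/m\ge1/25$. For large $C$ we have $k/m\le1/50$, and hence
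$$B\ge\frac{md}{100}=\Omega\Big(\frac{\mu d^3}{\varepsilon^2D^2}\Big)=\Omega\Big(\frac{\mu d^2}{\varepsilon^2\log(\mu/\varepsilon)}\Big).\qquad∎$$
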